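# Recovering the Optimal Solution by Two-Sided Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual random projection approximates the minimizer of an $\ell_2$-regularized convex loss in two passes over the data matrix. For data of full rank, its guarantee requires more projections than the effective dimension, and an assumption on the minimizer. We give a two-pass algorithm that needs neither. With $O(k)$ Gaussian projections, its relative error for every smooth convex loss is $O(\tau_2(1+\tau_1))$, where $\tau_1\ge\tau_2$ are normalized $\ell_2$ and $\ell_4$ norms of the singular values beyond the $k$-th. This also improves on the error $O(\tau_1)$ that adaptive sketching achieves in three passes. We prove that the rate is optimal over smooth convex losses among algorithms making two rounds of matrix-vector products. The bounds match within a constant for a low-rank matrix plus bounded noise, and within a factor $\log^{3/4}$ of the dimension for every spectral profile.

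**Keywords:** Random projection, Dual solution, Low rank, Pass efficiency, Lower bound

## 1. Introduction

A linear model trained on randomly projected data may predict well while saying little about the weights of the original model. Zhang et al. (2013) showed that the weights can be recovered through the dual variables. Their method, dual random projection, projects the data in one pass, solves a small problem, and maps its dual solution back in a second pass. For data of rank $r$, it has relative error $\varepsilon$ with $O(\varepsilon^{-2}r\log r)$ projections. For data of full rank, the effective dimension takes the place of $r$, provided that the optimal solution lies in a leading singular subspace.

We ask how accurate recovery can be within the same two passes. Our algorithm projects both the features and the examples. It uses the dual solution of the projected problem only as a starting point, and corrects it with a low-rank model built during the same passes. The number of projections can then be polynomially smaller than the effective dimension. For an $n\times n$ matrix of constant rank plus noise of bounded spectral norm, with regularization $\sqrt n$ and fixed accuracy, it falls from order $n^{1/2}$ to order $n^{1/3}$.

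The error bound is a product of two different measures of the spectral tail. We show that this form is unavoidable: no algorithm with two rounds of matrix-vector products improves on it for all smooth convex losses, however much computation it uses.

Section 2 sets up the problem and reviews earlier bounds. Section 3 gives the algorithm, Section 4 states the results, and Section 5 proves them. Section 6 lists open questions. Two auxiliary lemmas are proved in the appendices.

## 2. The Problem

Let $X\in\mathbb R^{d\times n}$ have the training examples as columns. Let $f:\mathbb R^n\to\mathbb R$ be convex and $\gamma$-smooth, meaning that $\nabla f$ is $\gamma$-Lipschitz. We wish to recover the minimizer $w_*$ of
$$
F(w)=\frac\lambda2\|w\|^2+f(X^\top w).\tag{1}
$$
Classification is the case $f(p)=\sum_i\ell(y_ip_i)$. Norms without a subscript are Euclidean for vectors and spectral for matrices.

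Replacing $X$ by $\sqrt{\gamma/\lambda}\,X$ and $f$ by $\lambda^{-1}f(\sqrt{\lambda/\gamma}\,\cdot)$ divides $F$ by $\lambda$ and leaves $w_*$ unchanged. **We therefore take $\lambda=\gamma=1$ throughout**, so that singular values are measured in units of $\sqrt{\lambda/\gamma}$. The primal and dual solutions are characterized by
$$
w_*=-X\alpha_*,\qquad \alpha_*=\nabla f(X^\top w_*).\tag{2}
$$

A *pass* is one batch of products $Xv$ or $X^\top u$, with all the vectors chosen beforehand. Such a batch can be computed in one sweep over the entries of $X$, in any order and under additive updates.

Let $D=\min(d,n)$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, padded with zeros. For an integer $k\ge1$, define
$$
\bar r=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2},\qquad
\tau_j=\Big(\sigma_{k+1}^{2j}+\frac1k\sum_{i>k}\sigma_i^{2j}\Big)^{1/(2j)},\quad j=1,2.
$$
The number $\bar r$ is the effective dimension. Since $\tau_2^4\le\sigma_{k+1}^2\tau_1^2$, we have $\tau_2\le\tau_1$. For a flat tail, $\tau_1/\tau_2=(D/k)^{1/4}$.

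**Relationship to Earlier Work.** Dual random projection was developed further by Zhang et al. (2014), and by Yang et al. (2015) for sparse dual solutions. For general smooth losses, the strongest bounds we know are those of Lacotte et al. (2019) and Lacotte and Pilanci (2022), who spend an extra pass to adapt the projection to the data. The table compares relative errors, up to constants, for $O(k)$ projections.

| Method | Passes | Error bound | Restriction |
|---|---|---|---|
| Zhang et al. (2013), full rank | 2 | $\sqrt{\bar r\log d/k}$ at best | $w_*$ in a leading singular subspace |
| Lacotte and Pilanci (2022), Theorem 2 | 3 | $\tau_1$ | $\tau_1$ small |
| Their Theorem 1, applied to a sketch of $XX^\top$ | 4 | $\tau_2$ | $\tau_2$ small |
| Theorem 2 below | 2 | $\tau_2(1+\tau_1)$ | none |

Further power iterations improve the third row at the price of more passes.

The square loss has a separate literature (Wang et al., 2017; Chowdhury et al., 2018; Kacham and Woodruff, 2022). In that case (1) is a linear system, and approximating $XX^\top$ gives an error of second order in the tail (Frangella et al., 2023). Our improvement concerns general losses, for which this reduction is unavailable.

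## 3. Algorithm

Suppose that we have a low-rank model $QZ$ of $X$, with residual $E=X-QZ$. Given a guess $(w,\alpha)$, we can freeze the terms of (2) that involve $E$ and solve
$$
w'=-QZ\alpha'-E\alpha,\qquad
\alpha'=\nabla f\big((QZ)^\top w'+E^\top w\big).\tag{3}
$$
This is a low-dimensional convex problem, and we will see that it multiplies the joint primal and dual error by at most $\|E\|$.

When $w=0$, the only further information needed about $X$ is the product $X\alpha$. Dual random projection supplies a guess $\alpha$ after one pass. The second pass can therefore compute $X\alpha$ while it completes the model.

Call a matrix with $b$ rows a *Gaussian projection* if its entries are independent $\mathcal N(0,1/b)$ variables.

**Algorithm 1: Two-Sided Dual Random Projection**

*Input:* $X$, $f$, and integers $k,T\ge1$.

1. Draw independent Gaussian projections $S\in\mathbb R^{16k\times d}$ and $\Omega\in\mathbb R^{256k\times n}$.
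2. *First pass.* Compute $SX$ and $Y=X\Omega^\top$.
3. Let $\hat z$ minimize $\frac12\|z\|^2+f((SX)^\top z)$. Set $\alpha^0=\nabla f((SX)^\top\hat z)$ and $w^0=0$.
4. *Second pass.* Compute $X(SX)^\top$, $Y^\top X$ and $X\alpha^0$.
5. Let $Q$ be an orthonormal basis for the range of $X(SX)^\top$. Set
$$
J=Y^\top Q,\qquad \mu^2=\sigma_{k+1}(Y^\top X),\qquad Z=(J^\top J+\mu^2I)^{-1}J^\top Y^\top X.
$$
6. For $t=1,\dots,T$:
   - If $t>1$, compute $X\alpha^{t-1}$ and $X^\top w^{t-1}$ in one more pass.
   - Set $g=E\alpha^{t-1}$ and $h=E^\top w^{t-1}-Z^\top Q^\top g$, where $E=X-QZ$.
   - Let $z^t$ minimize $\frac12\|z\|^2+f(Z^\top z+h)$.
   - Set $\alpha^t=\nabla f(Z^\top z^t+h)$ and $w^t=Qz^t-g$.

*Output:* $w^T$.

Since $z^t=-Z\alpha^t$, Step 6 solves (3). The matrix $E$ is never formed. The range of $Q$ lies in that of $X$, so $X^\top Q$ has full column rank. Almost surely $J=\Omega X^\top Q$ does too, and the inverse in Step 5 exists.

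For $T=1$, the algorithm makes two passes with at most $273k$ products each, and solves two convex problems in at most $16k$ variables. The remaining work is $O(k\,\mathrm{nnz}(X)+(n+d)k^2)$, with memory $O((n+d)k)$. The second pass uses $O(k)$ products where dual random projection uses one, so it costs about as much as the first.

Step 5 is a regularized two-sided approximation of the kind studied by Clarkson and Woodruff (2009) and Nakatsukasa (2020). Here both test matrices are first multiplied by the data, within the same pass. Together with the regularizer $\mu$, this gives $\|E\|=O(\tau_2)$. The usual bound for the two-pass randomized SVD is $O(\tau_1)$ (Halko et al., 2011).

## 4. Main Results

We begin with data of low rank, then treat arbitrary data, and finally state the lower bound. Constants are not optimized.

### 4.1 Low Rank

A low-rank matrix is determined by its sketches, as is well known. In our setting this makes recovery exact.

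**Proposition 1.** *If $\operatorname{rank}(X)\le k$, then $w^1=w_*$ almost surely. This holds for every differentiable convex $f$.*

Indeed, $\mu=0$ and almost surely $QQ^\top X=X$. Then $Y^\top X=JQ^\top X$, so $Z=Q^\top X$ and $E=0$. Equation (3) becomes (2).

### 4.2 Full Rank

Our main theorem makes no assumption on $X$ or $w_*$.

**Theorem 2.** *Let $f$ be convex and $1$-smooth. With probability at least $1-20e^{-k/2}$, the two-pass output of Algorithm 1 satisfies*
$$
\|w^1-w_*\|\le\rho\,\|w_*\|,\qquad \rho=80\,\tau_2(1+\tau_1).
$$
*On the same event, $F(w^1)-F(w_*)\le2\rho^2\|w_*\|^2$ if $\rho\le1$, and for every $T\ge1$ the output after $T+1$ passes satisfies*
$$
\|w^T-w_*\|\le4(1+\tau_1)(20\tau_2)^T\|w_*\|.
$$

None of these bounds depends on the $k$ largest singular values.

**Corollary 3.** *Let $\varepsilon,\delta\in(0,1/2]$. There is an absolute constant $C$ such that $\|w^1-w_*\|\le\varepsilon\|w_*\|$ with probability at least $1-\delta$, provided that $k\ge2\ln(20/\delta)$ and one of the following holds:*

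*(a) $k\ge C\bar r/\varepsilon^2$;*

*(b) $\sigma_{r+1}\le s$ and $k\ge r+CD\big[(s/\varepsilon)^4+(s^2/\varepsilon)^{4/3}\big]$.*

*Proof.* For (a), put $q_i=\sigma_i^2/(1+\sigma_i^2)$. If $k\ge2\bar r$, then $q_i\le1/2$ and $\sigma_i^2\le2q_i$ for all $i>k$. Thus
$$
\tau_2^2\le\tau_1^2\le\frac2k\Big(kq_{k+1}+\sum_{i>k}q_i\Big)\le\frac{2\bar r}k.
$$
For (b), we have $\tau_j\le s(D/k)^{1/(2j)}$, so $\rho\le80[s(D/k)^{1/4}+s^2(D/k)^{3/4}]$. ∎

Part (a) attains the rate of Zhang et al. without their logarithmic factor or their assumption on $w_*$. Part (b) goes below the effective dimension. On a flat tail with $s\ll\varepsilon$, the first two bounds in the table need order $Ds^2/\varepsilon^2$ projections or more.

For example, let $d=n$, and let the unnormalized data have constant rank plus noise with $\Theta(n)$ singular values of order one. Fix $\gamma$, $\varepsilon$ and $\delta$.

- For $\lambda=n^{1/2}$, those bounds need order $n^{1/2}$ projections, and Corollary 3 needs $O(n^{1/3})$.
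- For $\lambda=n^{3/4}$, they need order $n^{1/4}$, and Corollary 3 needs $O(1)$.

### 4.3 Lower Bound

We consider arbitrary randomized two-pass algorithms with at most $m$ products per pass. They know $f$ in advance, may choose the second batch using the answers to the first, and may output any measurable function of what they have seen.

**Theorem 4.** *There are an absolute constant $c>0$ and an absolute integer $C_0$ with the following property. Let $1\le m\le D/C_0$ and $s_1\ge\dots\ge s_D\ge0$, and put*
$$
t_j=\max_{C_0m\le i\le D}s_i\,(i/m)^{1/(2j)},\qquad j=1,2.
$$
*There is a convex $1$-smooth $f$ such that, for every two-pass algorithm with $m$ products per pass, some $X\in\mathbb R^{d\times n}$ with $\sigma_{i+3}(X)\le s_i$ for all $i\le D$ makes the output $\widetilde w$ satisfy*
$$
\|\widetilde w-w_*\|\ge c\min\{1,\ t_2(1+t_1)\}\,\|w_*\|
$$
*with probability at least $1/3$.*

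To compare the two theorems, run Algorithm 1 on this class with $k=C_0m+3$. For $i>k$ we have $\sigma_i^{2j}\le t_j^{2j}m/(i-3)$, and hence $\tau_j^{2j}\le t_j^{2j}(1+\ln D)$. With $O(m)$ products, the relative error is therefore at most
$$
80(1+\ln D)^{3/4}\,t_2(1+t_1).
$$
The output $0$ has relative error $1$. Summing the tail directly removes the logarithm when $s_i$ is constant, and when $s_i\propto i^{-a}$ for a fixed $a>1/2$. For these profiles the bounds agree up to constant factors in the error and in $m$.

The loss in Theorem 4 belongs to the class (1), which is also the class studied by Lacotte and Pilanci. It is not a sum over examples. Thus the upper bound applies to every smooth classification loss, while optimality is established for the whole class (1).

## 5. Analysis

We use the following standard facts.

**Lemma 5.** *Let $\Gamma$ be a Gaussian projection with $b$ rows, and let $A$ be a fixed matrix. Each statement below holds with probability at least $1-2e^{-b/32}$.*

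*(i) If $\operatorname{rank}(A)\le b/16$, then $\frac12\|Ax\|\le\|\Gamma Ax\|\le\frac32\|Ax\|$ for all $x$.*

*(ii) $\|\Gamma A\|\le\|A\|_F/\sqrt b+\frac54\|A\|$.*

*(iii) $\frac12\|A\|_F^2\le\|\Gamma A\|_F^2\le2\|A\|_F^2$.*

Part (i) is the bound on extreme singular values in Davidson and Szarek (2001, Theorem II.13). Part (ii) follows from Halko et al. (2011, Propositions 10.1 and 10.3). Part (iii) follows from Laurent and Massart (2000, Lemma 1).

We also use cocoercivity (Nesterov, 2004, Theorem 2.1.5): a convex $1$-smooth function satisfies
$$
\|\nabla f(p)-\nabla f(p')\|^2\le\langle\nabla f(p)-\nabla f(p'),\,p-p'\rangle.\tag{4}
$$

### 5.1 Proof of Theorem 2

If $\sigma_{k+1}=0$, then $E=0$ as in Section 4.1, and every $w^t$ with $t\ge1$ equals $w_*$. So assume $\sigma_{k+1}>0$. Let $U$ contain the first $k$ left singular vectors, and write
$$
\bar X=(I-UU^\top)X,\quad H=XX^\top,\quad G=X^\top X,\quad \bar H=\bar X\bar X^\top,\quad \bar G=\bar X^\top\bar X.
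$$
Both $\|\bar X\|$ and $\|\bar X\|_F/\sqrt k$ are at most $\tau_1$. The corresponding quantities for $\bar H$ and $\bar G$ are at most $\tau_2^2$. Define also
$$
\Pi=I-QQ^\top,\qquad B=X^\top Q,\qquad G_\perp=X^\top\Pi X=G-BB^\top.
$$
These three matrices are independent of $\Omega$.

We apply Lemma 5 ten times.

- For $S$: part (i) to $U$ and $w_*$, part (ii) to $\bar X$ and $\bar H$, and part (iii) to $\bar H$.
- For $\Omega$, conditionally on $S$: part (i) to $B$ and to the first $k+1$ right singular vectors, part (ii) to $\bar G$ and $G_\perp$, and part (iii) to $\bar G$.

All ten conclusions hold with probability at least $1-20e^{-k/2}$, and we work on this event. Put
$$
e_t=\big(\|w^t-w_*\|^2+\|\alpha^t-\alpha_*\|^2\big)^{1/2}.
$$

**The starting point.** Let $\Delta=\alpha^0-\alpha_*$. Since $S$ embeds the range of $U$,
$$
\begin{aligned}
\|X\Delta\|&\le2\|S(X-\bar X)\Delta\|+\|\bar X\Delta\|\\
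&\le2\|SX\Delta\|+(2\|S\bar X\|+\|\bar X\|)\|\Delta\|
\le2\|SX\Delta\|+4\tau_1\|\Delta\|.
\end{aligned}
$$
Optimality in Step 3 gives $\hat z=-SX\alpha^0=Sw_*-SX\Delta$. Applying (4) at $X^\top S^\top\hat z$ and $X^\top w_*$, we obtain
$$
\begin{aligned}
\|\Delta\|^2+\|SX\Delta\|^2
&\le\langle SX\Delta,Sw_*\rangle-\langle X\Delta,w_*\rangle\\
&\le\big(\tfrac72\|SX\Delta\|+4\tau_1\|\Delta\|\big)\|w_*\|.
\end{aligned}
$$
By Cauchy–Schwarz, $\|\Delta\|^2\le(\frac{49}4+16\tau_1^2)\|w_*\|^2$. Hence
$$
e_0\le4(1+\tau_1)\|w_*\|.\tag{5}
$$

**The range of $Q$.** This step is the range-finder argument of Halko et al. (2011), applied to $H$. The matrix $U^\top S^\top$ has full row rank, and its pseudoinverse has norm at most $2$. Multiply $\Pi HS^\top=0$ on the right by $(U^\top S^\top)^+U^\top$ to get
$$
\Pi H=\Pi\bar H-\Pi\bar HS^\top(U^\top S^\top)^+U^\top.
$$
Therefore
$$
\|\Pi H\|\le\|\bar H\|+2\|S\bar H\|\le4\tau_2^2,\qquad
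\|\Pi H\|_F\le(1+2\sqrt2)\|\bar H\|_F\le4\sqrt k\,\tau_2^2.
$$
The matrices $G_\perp$ and $\Pi H\Pi$ have the same nonzero eigenvalues, so both bounds also hold for $G_\perp$. Consequently,
$$
\|\Pi X\|\le2\tau_2,\qquad \|\Omega G_\perp\|\le6\tau_2^2.\tag{6}
$$

**The size of $\mu$.** Note that $Y^\top X=\Omega G$. As $G-\bar G$ has rank $k$,
$$
\mu^2\le\|\Omega\bar G\|\le\tfrac{21}{16}\tau_2^2.
$$
Restricting $\Omega G$ to the first $k+1$ right singular vectors gives $\mu^2\ge\sigma_{k+1}^2/2$.

Next, $\Omega\bar G$ is $\Omega G$ times an orthogonal projector, so its $(k+1)$-th singular value is at most $\mu^2$. With $\phi=\|\bar G\|_F/\sqrt k$, this gives
$$
\frac{k\phi^2}2\le\|\Omega\bar G\|_F^2
\le k\Big(\frac\phi{16}+\frac54\sigma_{k+1}^2\Big)^2+256k\mu^4
\le k\Big(\frac{\phi^2}{128}+269\mu^4\Big).
$$
Thus $\tau_2^4=\sigma_{k+1}^4+\phi^2\le551\mu^4$. We conclude that $\tau_2/5\le\mu\le3\tau_2/2$.

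**The residual.** Let $M=J^\top J+\mu^2I$. Since $J=\Omega B$ and $\Omega G=JB^\top+\Omega G_\perp$,
$$
Z-B^\top=-\mu^2M^{-1}B^\top+M^{-1}J^\top\Omega G_\perp.
$$
We have $M\succeq\mu^2I$ and $M\succeq B^\top B/4$, so $\|M^{-1}B^\top\|\le2/\mu$. The SVD of $J$ shows that $\|M^{-1}J^\top\|\le1/(2\mu)$. Writing $E=\Pi X+Q(B^\top-Z)$ and using (6),
$$
\|E\|\le2\tau_2+2\mu+3\tau_2^2/\mu\le20\tau_2.\tag{7}
$$

**The correction.** Put $p_*=X^\top w_*$ and $p^t=(QZ)^\top w^t+E^\top w^{t-1}$, so that $\alpha^t=\nabla f(p^t)$. Subtracting (2) from (3) gives
$$
\begin{aligned}
w^t-w_*&=-QZ(\alpha^t-\alpha_*)-E(\alpha^{t-1}-\alpha_*),\\
p^t-p_*&=(QZ)^\top(w^t-w_*)+E^\top(w^{t-1}-w_*).
\end{aligned}
$$
Take inner products with $w^t-w_*$ and $\alpha^t-\alpha_*$ respectively, and add. The terms containing $QZ$ cancel, and Cauchy–Schwarz gives
$$
\|w^t-w_*\|^2+\langle\alpha^t-\alpha_*,\,p^t-p_*\rangle\le\|E\|\,e_te_{t-1}.\tag{8}
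$$
By (4), the left side is at least $e_t^2$. Hence $e_t\le\|E\|e_{t-1}$. Together with (5) and (7), this proves both recovery bounds.

**The objective.** Suppose $\rho\le1$, and let $\xi=E^\top w^1$. Then $X^\top w^1=p^1+\xi$. Since $\|E\|\le\rho/4$ and $\|w^1\|\le2\|w_*\|$, we have $\|\xi\|\le\rho\|w_*\|/2$. Smoothness and convexity give
$$
f(p^1+\xi)-f(p_*)\le\langle\alpha^1,p^1+\xi-p_*\rangle+\tfrac12\|\xi\|^2.
$$
By (2),
$$
\tfrac12\|w^1\|^2-\tfrac12\|w_*\|^2=\tfrac12\|w^1-w_*\|^2-\langle\alpha_*,p^1+\xi-p_*\rangle.
$$
Adding these and using (8),
$$
F(w^1)-F(w_*)\le\|E\|e_1e_0+e_1\|\xi\|+\tfrac12\|\xi\|^2\le2\rho^2\|w_*\|^2.\qquad∎
$$

### 5.2 Proof of Theorem 4

We plant rank-one matrices in Gaussian noise, as in the lower bounds of Li and Woodruff (2016), Simchowitz et al. (2018), and Kacham and Woodruff (2023). We then design a loss that decodes a planted vector and makes $w_*$ depend on the result. One construction gives the term $t_1t_2$, and another gives $t_2$.

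**Two lemmas.** Let $u,v\sim\mathcal N(0,I_N/N)$, and let $W$ be an $N\times N$ matrix with $\mathcal N(0,1/N)$ entries, all independent. A deterministic observer makes at most $mN$ linear measurements $y_i=\langle A_i,\theta uv^\top+W\rangle$. It is then shown a fixed, possibly empty, set of coordinates of $v$, and makes at most $mN$ further measurements.

By Gram–Schmidt, we may take the $A_i$ of both rounds to be orthonormal in the Frobenius inner product. Given $u$, $v$ and the earlier answers, $y_i$ then has law $\mathcal N(\theta u^\top A_iv,1/N)$. The likelihood is proportional to
$$
\exp\Big(-\frac N2\sum_i(y_i-\theta u^\top A_iv)^2\Big).\tag{9}
$$

**Lemma 6.** *Let $N\ge2$, and let $v'$ be $v$ with the shown coordinates set to zero. Summing over both rounds,*
$$
\mathbb E\sum_i\|A_iv'\|^2\le m(2+\theta^2),\qquad
\mathbb E\sum_i(u^\top A_iv')^2\le\frac mN(2+3\theta^2).
$$

The second lemma is a uniform version of soft covering (Wyner, 1975; Han and Verdú, 1993). Hiding a label in an exponentially large packing is also familiar from functional estimation (Nemirovski, 2000).

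**Lemma 7.** *There is an absolute $\kappa\in(0,1/2)$ such that, for all large even $N$ and $p\in\{N/2,N\}$, there are $2^N$ disjoint finite subsets of $\mathbb R^p$, called codebooks, with the following properties.*

*(i) Distinct words $a,a'$ of their union satisfy $\langle a,a'\rangle\le(1-2\kappa)\|a\|\|a'\|$.*

*(ii) Call $a$ typical if $\big|\sqrt{N/p}\,\|a\|-1\big|\le\kappa/4$. In every codebook, at least a fraction $0.999$ of the words are typical.*

*(iii) Suppose an observation $\omega$ has density $\pi(\omega\mid a)$ with respect to a probability measure $\pi_0$, and that $\ln\pi(\omega\mid a)$ is a polynomial of degree at most two in $a$. Suppose that $\mathbb E\,\mathrm{KL}(\pi(\cdot\mid a)\,\|\,\pi_0)\le N/1000$ for $a\sim\mathcal N(0,I_p/N)$. Then drawing $a$ uniformly from any one codebook, instead of from this Gaussian, changes the law of $\omega$ by at most $0.01$ in total variation.*

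Write $a^\dagger=a/\|a\|^2$. Distinct typical words satisfy
$$
\|a^\dagger\|\le2,\qquad\langle a,a^\dagger\rangle=1,\qquad\langle a,a'^\dagger\rangle\le(1-2\kappa)(1+\kappa)\le1-\kappa.\tag{10}
$$

**The losses.** For a polytope $K\subset\mathbb R^n$, let
$$
f(x)=\max_{\alpha\in K}\ \langle\alpha,x\rangle-\tfrac12\|\alpha\|^2.
$$
This function is convex. Its gradient is the Euclidean projection onto $K$, so it is $1$-smooth. By (2), a point $\alpha\in K$ equals $\alpha_*$ if
$$
\langle\alpha+X^\top X\alpha,\ \alpha'-\alpha\rangle\ge0\quad\text{for every vertex }\alpha'\text{ of }K.\tag{11}
$$

**Parameters.** We may assume $t_2>0$. Scaling all the $s_i$ down if necessary, we may also assume $t_2(1+t_1)\le1$.

Let $i_j$ attain the maximum that defines $t_j$. We can choose $i_1\ge i_2$, because $s_ii^{1/2}\le s_{i_2}i_2^{1/2}$ whenever $C_0m\le i\le i_2$. For $j=1,2$, set
$$
N_j=2\lfloor i_j/8\rfloor,\qquad \nu_j=s_{i_j}/3,\qquad
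\theta_j=\tfrac1{100}(N_j/m)^{1/(2j)},\qquad \beta_j=\theta_j\nu_j.
$$
We choose $C_0$ last, so $N_j$ and $\theta_j$ can be made larger than any absolute constant. Then $\beta_j\le t_j=O(\beta_j)$, and
$$
\nu_1\le\nu_2\le\beta_2\le1,\qquad\beta_1\beta_2\le1.\tag{12}
$$
It suffices to prove lower bounds of order $\beta_1\beta_2$ and of order $\beta_2$, and to use the construction that gives the larger one.

Below, $u_j\sim\mathcal N(0,I_{N_j}/N_j)$, and $W_j$ is an $N_j\times N_j$ matrix with $\mathcal N(0,1/N_j)$ entries. They are independent of each other and of all other choices. For $x\in\mathbb R^p$, write $\operatorname{sg}(x)=\operatorname{sign}(x)/\sqrt p$. Matrices and polytopes are padded with zeros to the required dimensions. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

Each $X$ that we construct is a matrix of rank at most three plus one or both of the diagonal blocks $\nu_jW_j$. Suppose $\|W_j\|\le3$. Then the $i$-th singular value of the noise is at most $s_{i_2}$ for $i\le N_2$, at most $s_{i_1}$ for $N_2<i\le N_1+N_2$, and zero afterwards. Hence $\sigma_{i+3}(X)\le s_i$.

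By averaging, it is enough to treat deterministic algorithms on a random $X$. We let the algorithm see each block's contribution to a product separately. One pass then makes at most $mN_j$ linear measurements of a block of size $N_j\times N_j$.

**First construction: error of order $\beta_1\beta_2$.** Apply Lemma 7 with $N=p=N_1$. Assign a different codebook $\mathcal A_\zeta$ to each $\zeta\in\{\pm N_2^{-1/2}\}^{N_2}$, and let
$$
K=\operatorname{conv}\{(1,a^\dagger,\zeta):\ a\in\mathcal A_\zeta\text{ typical}\}.
$$
Draw $b\sim\mathcal N(0,I_{N_2}/N_2)$, put $\zeta=\operatorname{sg}(b)$, and draw $a$ uniformly from $\mathcal A_\zeta$. For a large absolute constant $L$, set
$$
X=\begin{pmatrix}
(\beta_1+L/\beta_1)u_1&-\beta_1u_1a^\top+\nu_1W_1&0\\
0&0&\beta_2u_2b^\top+\nu_2W_2
\end{pmatrix}.
$$

*The solution.* With probability at least $0.99$, the word $a$ is typical, $\|W_j\|\le3$, $\|u_j\|\in[1/2,2]$, $\|b\|\le2$, and $\langle b,\zeta\rangle\ge1/2$. The last quantity concentrates at $\sqrt{2/\pi}$.

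On this event we check (11) for $\alpha=(1,a^\dagger,\zeta)$. Any other vertex $\alpha'$ uses a word $a'\ne a$. The first blocks of $X\alpha$ and $X(\alpha'-\alpha)$ are, respectively,
$$
(L/\beta_1)u_1+O(\nu_1)\qquad\text{and}\qquad\beta_1(1-\langle a,a'^\dagger\rangle)u_1+O(\nu_1).
$$
By (10) and (12), their inner product is at least $L\kappa/4-O(L/\theta_1)-O(1)$. The second blocks and the term $\langle\alpha,\alpha'-\alpha\rangle$ contribute $O(1)$. Thus (11) holds once $L$ and $\theta_1$ are large. With $L$ now fixed, $w_*=-X\alpha$ and its second block satisfy
$$
\|w_*\|=O(1/\beta_1),\qquad (w_*)_2=-\beta_2\langle b,\zeta\rangle u_2-\nu_2W_2\zeta.\tag{13}
$$

*The first block hides $\zeta$ during the first pass.* Let $\omega$ consist of $u_1$ and the first-pass measurements of the block containing $W_1$. By (9), its log-density relative to the case $a=0$ is quadratic in $a$. The measurement matrices are fixed in advance, so for Gaussian $a$ the mean divergence is
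$$
\frac{N_1\theta_1^2}2\,\mathbb E\sum_i(u_1^\top A_ia)^2\le\frac{\theta_1^2m}2\le\frac{N_1}{1000}.
$$
Apply Lemma 7(iii) for each value of $\zeta$. It shows that the law of $(\omega,b,u_2,W_2)$ is within $0.01$ in total variation of a law under which $\omega$ is independent of $(b,u_2,W_2)$.

Under the latter law, $\omega$ acts as a random seed, and Lemma 6 applies to the second block with no coordinates shown. Let $A_i$ now denote the measurements of that block in both passes. By Markov's inequality, the event
$$
\theta_2^2\sum_i\|A_ib\|^2\le N_2\tag{14}
$$
fails with probability at most $3\theta_2^4m/N_2<0.01$. This event is determined by $(\omega,b,u_2,W_2)$, because the second-pass queries depend only on the first-pass answers. Its true probability is therefore at least $0.98$.

*The vector $u_2$ remains uncertain.* Condition on $a,b,u_1,W_1$ and all the answers. By (9), $u_2$ is Gaussian with covariance
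$$
\Sigma=\frac1{N_2}\Big(I+\theta_2^2\sum_iA_ibb^\top A_i^\top\Big)^{-1}\preceq\frac I{N_2}.
$$
On (14), Jensen's inequality gives $\operatorname{tr}\Sigma\ge1/2$. The squared norm of a centered Gaussian with this covariance has variance at most $2/N_2$. Among balls of a given radius, the centered one has the largest Gaussian measure (Anderson's inequality). By Chebyshev's inequality, every ball of radius $1/2$ thus contains $u_2$ with conditional probability at most $32/N_2$.

Apply this to the ball centered at $-\widetilde w_2/(\beta_2\langle b,\zeta\rangle)$, where $\widetilde w_2$ is the second block of the output. By (13), with probability at least $0.9$, the matrix $X$ lies in the required class and
$$
\|\widetilde w-w_*\|\ge\beta_2/4-3\nu_2\ge\beta_2/5\ge c'\beta_1\beta_2\|w_*\|
$$
for an absolute $c'>0$.

**Second construction: error of order $\beta_2$.** Drop the subscript $2$, and put $p=N/2$. Take two codebooks $\mathcal B_{+1},\mathcal B_{-1}\subset\mathbb R^p$ from Lemma 7. Let $\eta=c_1\beta^2$ for a small absolute $c_1\in(0,1/4]$, and define
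$$
K=\{1\}\times[-p^{-1/2},p^{-1/2}]^p\times\eta\operatorname{conv}\{(-b^\dagger,h):\ h=\pm1,\ b\in\mathcal B_h\text{ typical}\}.
$$
Draw a uniform sign $h$ and then a uniform word $b\in\mathcal B_h$. Independently draw $a\sim\mathcal N(0,I_p/N)$. With $v=(a,b)$ and $\zeta=\operatorname{sg}(a)$, set
$$
X=\begin{pmatrix}
N/\beta+\beta&-(N/\beta)(\zeta^\top,0)&0\\
0&\beta uv^\top+\nu W&0\\
0&0&1
\end{pmatrix}.
$$

*The solution.* With probability at least $0.99$, the word $b$ is typical, $\|W\|\le3$, $\|u\|\in[1/2,2]$, $\|a\|\le1$, and $\langle a,\zeta\rangle\ge1/2$. The last quantity concentrates at $1/\sqrt\pi$.

On this event, let $\alpha=(1,\zeta,-\eta b^\dagger,\eta h)$ and $g=\langle a,\zeta\rangle-\eta\in[1/4,1]$. Then
$$
X\alpha=\big(\beta,\ \beta gu+O(\nu),\ \eta h\big).
$$
We check (11) on each nontrivial factor of $K$. On the cube coordinates, $\alpha+X^\top X\alpha$ equals $-N\zeta+O(1)$. Since $N|\zeta_i|\ge\sqrt N$, each coordinate has the sign opposite to $\zeta_i$, as required.

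On the last $p+1$ coordinates, it equals $(\beta^2g\|u\|^2b,\,0)+O(\beta\nu+\eta)$. By (10), its inner product with the move to any other vertex of that factor is at least
$$
\eta\beta^2\big(\kappa/16-O(1/\theta)-O(c_1)\big).
$$
This is nonnegative for small $c_1$ and large $\theta$. Hence $w_*=-X\alpha$. Its norm is $O(\beta)$, and its last coordinate before padding is $-\eta h$.

*The sign $h$ remains hidden.* Show $a$ to the algorithm after the first pass. This determines the first row of $X$. Let $\omega$ consist of $u$, $a$, and the measurements of the middle block in both passes. The output is a function of $\omega$.

By (9), the log-density of $\omega$ relative to the case $b=0$ is quadratic in $b$. For Gaussian $b$, the chain rule and Lemma 6 with $v'=(0,b)$ bound the mean divergence by
$$
\frac{N\theta^2}2\,\mathbb E\sum_i(u^\top A_iv')^2\le\frac{\theta^2m(2+3\theta^2)}2\le\frac N{1000}.
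$$
By Lemma 7(iii), the laws of $\omega$ under $h=1$ and $h=-1$ are within $0.02$ in total variation. Any guess of $h$ is therefore wrong with probability at least $0.49$.

Guess $h$ from the sign of the corresponding coordinate of $-\widetilde w$. With probability at least $0.48$, the matrix $X$ lies in the required class and
$$
\|\widetilde w-w_*\|\ge\eta\ge c''\beta\|w_*\|
$$
for an absolute $c''>0$. This completes the proof. ∎

## 6. Conclusion

Two passes and $O(k)$ Gaussian projections recover the optimal solution with relative error $O(\tau_2(1+\tau_1))$, for arbitrary data and every smooth convex loss. The lower bound shows that both terms of this rate are needed.

Two questions remain. Losses that are sums over examples may allow a better two-pass rate, as the square loss does. Also, Theorem 4 covers only two rounds of products, so it does not settle whether the multi-pass bound in Theorem 2 is optimal.

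## Appendix A. Proof of Lemma 6

Let $M=\sum_iA_i^\top A_i$, summed over both rounds, and let $M_1$ be the same sum over the first round. Then $\operatorname{tr}M\le2mN$ and $\operatorname{tr}M_1\le mN$. For the standard basis vectors $\mathbf e_l$, Bessel's inequality gives
$$
x^\top Mx=\sum_{l=1}^N\sum_i\langle A_i,\mathbf e_lx^\top\rangle^2\le N\|x\|^2.
$$

Condition on $u$, the shown coordinates, and the first-round answers. This determines $M$. By (9), $v'$ is Gaussian on its coordinate subspace, with some mean $\bar v$ and covariance $N^{-1}(I+\theta^2R)^{-1}$. Here $R$ is the compression to that subspace of the first-round sum $\sum_iA_i^\top uu^\top A_i$. In particular, $\mathbb E\operatorname{tr}R\le m$.

The law of total variance and the inequality $I-(I+\theta^2R)^{-1}\preceq\theta^2R$ give $\mathbb E\|\bar v\|^2\le\theta^2m/N$. Therefore
$$
\mathbb E\,v'^\top Mv'\le N\,\mathbb E\|\bar v\|^2+\mathbb E\operatorname{tr}M/N\le m(\theta^2+2),
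$$
which is the first claim.

Now condition on $v$ and the first-round answers instead. Again all the $A_i$ are determined, and $u$ is Gaussian with some mean $\bar u$ and covariance at most $I/N$. The same argument gives
$$
\mathbb E[\|\bar u\|^2\mid v]\le\theta^2v^\top M_1v/N.
$$
Since $M_1$ is fixed, $\mathbb E[v^\top M_1v\,\|v\|^2]=(1+2/N)\operatorname{tr}M_1/N\le2m$. Applying Bessel's inequality to $\bar uv'^\top$, we get
$$
\mathbb E\sum_i(u^\top A_iv')^2
\le\mathbb E\|\bar u\|^2\|v'\|^2+\frac1N\mathbb E\,v'^\top Mv'
\le\frac mN(2+3\theta^2).\qquad∎
$$

## Appendix B. Proof of Lemma 7

Form each codebook from $q=\lceil e^{5N}\rceil$ independent draws from $\mathcal N(0,I_p/N)$. For large $N$ there are at most $e^{6N}$ words in all.

**Separation.** Two independent uniform unit vectors are within distance $\epsilon<1$ with probability at most $\sqrt p\,\epsilon^{p-1}$. To see this, enclose the cone over the spherical cap in a cylinder of radius $\epsilon$ and height one, and compare its volume with that of the unit ball.

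Take $\epsilon=e^{-25}$. Since $p\ge N/2$, a union bound over at most $e^{12N}$ pairs shows that (i) holds with $\kappa=\epsilon^2/4$, with probability tending to one.

**Uniformity.** The sets $\{a:g(a)>0\}$, with $g$ a polynomial of degree at most two, have VC dimension at most $(N+1)^2$. We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) and Sauer's lemma. For one codebook, the probability that the empirical and Gaussian measures of some such set differ by more than $e^{-2N}$ is at most
$$
8(q+1)^{(N+1)^2}\exp(-qe^{-4N}/32).
$$
This tends to zero even after multiplication by $2^N$. Fix codebooks that are both separated and uniform in this sense. The norm conditions are quadratic, so (ii) follows from concentration of the Gaussian norm.

**Observations.** Let $\bar\pi(\omega)$ and $\pi_{\mathcal A}(\omega)$ be the averages of $\pi(\omega\mid a)$ over the Gaussian and over a codebook $\mathcal A$. Put $\Lambda=\pi(\omega\mid a)/\bar\pi(\omega)$.

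For fixed $\omega$, every superlevel set of $\Lambda$ is defined by a quadratic inequality in $a$. Integrating the uniformity bound over the levels in $[0,e^N]$ gives
$$
\frac{\pi_{\mathcal A}(\omega)}{\bar\pi(\omega)}
\ge\mathbb E_a\min\{\Lambda,e^N\}-e^{-N}
\ge1-\mathbb E_a\big[\Lambda\mathbf 1\{\Lambda>e^N\}\big]-e^{-N},
$$
where $\mathbb E_a$ is the Gaussian expectation. The total variation distance is therefore at most $\Pr(\ln\Lambda>N)+e^{-N}$, with the probability taken under the joint law of Gaussian $a$ and $\omega$.

Under this law, $\mathbb E\ln\Lambda$ is the mutual information between $a$ and $\omega$. It is at most the mean divergence from $\pi_0$, and so at most $N/1000$. The negative part of $\ln\Lambda$ has mean at most $1$, because $x\ln(1/x)\le1$. By Markov's inequality, the distance is at most $10^{-3}+1/N+e^{-N}\le0.01$ for large $N$. ∎
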